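# Certifying Bandit Regret When the Number of Distribution Changes Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a stochastic bandit problem with $K$ arms and $L$ abrupt changes, regret $\tilde O(\sqrt{KLT})$ is achievable without knowing $L$. However, a learner that does not know $L$ cannot evaluate this bound. We ask how small a regret the learner can *certify* from its own observations, if the certificate has to be valid whenever there are at most $M$ changes. For learners with regret at most $B$ on stationary problems, we show that the answer is
$$\sqrt{KLT}+\min\left\{\sqrt{MT},\; M\sqrt K+M^{1/4}\sqrt{KT}+(K^2MT^2/B)^{1/3}\right\}$$
up to logarithmic factors. Thus a learner may have to incur more regret in order to certify less. The term $M\sqrt K$ is due to changes that cancel each other under bandit feedback, whatever the sampling strategy.

**Keywords:** switching bandits, regret certificates, honest confidence bounds

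## 1. Introduction

In the switching bandit problem a learner repeatedly selects one of $K$ arms, whose reward distributions change at unknown times. It competes with a policy that selects the best arm at every step. Auer, Gajane and Ortner (2019) showed that their algorithm ADSWITCH has regret $O(\sqrt{KLT\log T})$ after $T$ steps, although it is not told the number of changes $L$.

Suppose that such an algorithm has run a website for a year, and the owner asks how much revenue was lost. The regret bound gives no answer, because $L$ is still unknown. The number of restarts does not help, as it bounds $L$ only from below. The owner may be willing to assume a generous upper bound $M$, say one change per hour. Inserting it gives $\tilde O(\sqrt{KMT})$, and the benefit of adaptivity is lost. In this paper we determine how much better an answer the data can support.

### 1.1. Related work

For known $L$, the rate $\tilde O(\sqrt{KLT})$ goes back to Auer et al. (2002); see also Garivier and Moulines (2011). It was obtained for unknown $L$ by Auer et al. (2019) and Chen et al. (2019), and through a general reduction by Wei and Luo (2021). Later bounds count only switches of the best arm (Abbasi-Yadkori et al., 2023), significant shifts (Suk and Kpotufe, 2022), or switches of a comparator against an oblivious adversary (Zhang, 2026). Each of these bounds contains an unobserved quantity. If one only knows that $L\le M$, they yield $\tilde O(\sqrt{KMT})$.

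Certificates computed from data were proposed by Dann et al. (2019) for reinforcement learning, and are used by Jayraj et al. (2026) in a parametric model of oscillating rewards. Closest in the bandit literature is the work of Sahu and Wells (2026). They find the trade-off between regret and the width of confidence intervals for current reward differences under Hölder drift, and show limits of honest adaptation. Our target is the cumulative regret, which can be certified even when the individual means cannot be estimated.

The question is a bandit relative of honest confidence sets in regression (Li, 1989; Baraud, 2004; Cai and Low, 2006; Robins and van der Vaart, 2006; Nickl and van de Geer, 2013). From there we take the idea of estimating a squared error without bias, which is the source of the exponent $1/4$. In our problem the observations are chosen adaptively and are paid for with regret.

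Our algorithm combines the consecutive sampling of Auer et al. (2019), dyadic schedules and restart tests in the style of Wei and Luo (2021), and inverse gap weighting (Abe and Long, 1999; Simchi-Levi and Xu, 2022). One lower bound uses the mixture method (Ingster and Suslina, 2003). Another borrows an averaging identity for roots of unity (Aron and Globevnik, 1989).

### 1.2. Outline

Section 2 states the results and explains the rates. Section 3 presents the algorithm AUDITSWITCH, which is analyzed in Section 4. Section 5 treats the lower bounds. Two proofs are deferred to the appendix.

## 2. Problem statement and results

Let $2\le K\le T$. A problem fixes in advance, for each time $t\le T$ and arm $a$, a distribution on $[0,1]$ with mean $\mu_t(a)$. At time $t$ the learner selects $a_t$ and observes a fresh draw $r_t$ from the corresponding distribution. Its regret is the random variable
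$$R=\sum_{t=1}^T\left[\max_a\mu_t(a)-\mu_t(a_t)\right].$$
Counting the start as a change, the number of changes is $1+\#\{t\ge2:\mu_t\ne\mu_{t-1}\}$. We write $\mathcal P_L$ for the problems with at most $L$ changes. The notations $\tilde O$ and $\tilde\Theta$ hide absolute constants and fixed powers of $\log T$.

An *$M$-certificate* is a number $\hat C\in[0,T]$, computed by the learner after step $T$, such that
$$\mathbb P\{R\le\hat C\}\ge0.95\qquad\text{on every problem in }\mathcal P_M.$$
Consider all learners that output an $M$-certificate and have $\mathbb E[R]\le B$ on every problem in $\mathcal P_1$. Let $C^*(L,M,B)$ be the infimum of $\sup_{\mathcal P_L}\mathbb E[\hat C]$ over these learners. For $B=\infty$ the regret is unrestricted.

**Theorem 1** *There is $B_0=\tilde O(\sqrt{KT})$ such that for all $1\le L\le M\le T$ with $KL\le T$, and all $B_0\le B\le\infty$,*
$$C^*(L,M,B)=\tilde\Theta\left(\sqrt{KLT}+\min\left\{\sqrt{MT},\;M\sqrt K+M^{1/4}\sqrt{KT}+\Big(\frac{K^2MT^2}{B}\Big)^{1/3}\right\}\right).$$

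In particular, up to logarithmic factors, the rate $\sqrt{KLT}$ can be certified if and only if
$$M\le\max\left\{KL,\ \min\{L^2,\sqrt{LT}\}\right\}.$$
Every term in Theorem 1 is needed. The table lists the regimes for $L=1$ and $K\le T^{1/4}$.

| Size of the certificate | Unrestricted regret | Optimal regret ($B=B_0$) |
|---|---|---|
| $\sqrt{KT}$ | $M\le K$ | $M\le K$ |
| $\sqrt{MT}$ | $K\le M\le K^2$ | $K\le M\le K^3$ |
| $M^{1/4}\sqrt{KT}$ | $K^2\le M\le T^{2/3}$ | – |
| $M^{1/3}\sqrt{KT}$ | – | $K^3\le M\le T^{3/4}$ |
| $M\sqrt K$ | $T^{2/3}\le M\le T/K$ | $T^{3/4}\le M\le T/K$ |
| $\sqrt{MT}$ | $M\ge T/K$ | $M\ge T/K$ |

For example, take two stationary arms and $M=T^{2/3}$. The known regret bounds certify $T^{5/6}$. A learner with optimal regret can certify $T^{13/18}$ and no less. A learner that accepts regret $T^{2/3}$ can certify $T^{2/3}$.

The upper bound is attained by an algorithm that takes neither $L$ nor $M$ as input. It reports a certificate $\hat C(M)$ for every $M$.

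**Theorem 2** *Run* AUDITSWITCH *with parameter $B\in[\sqrt{KT},T]$ on a problem in $\mathcal P_L$.*

*(a) With probability at least $1-1/T$, $R\le\hat C(M)$ for all $L\le M\le T$.*

*(b) $\mathbb E[R]=\tilde O(B+\sqrt{KLT})$.*

*(c) $\mathbb E[\hat C(M)]=\tilde O\big(B+\sqrt{KLT}+\min\{\sqrt{MT},\ M\sqrt K+(K^2MT^2/B)^{1/3}\}\big)$.*

**Theorem 3** *There is an absolute constant $c_0>0$ such that every learner with an $M$-certificate satisfies the following.*

*(a) If $L\le M$ and $KL\le T$, then $\mathbb E[\hat C]\ge c_0\sqrt{KLT}$ on some problem in $\mathcal P_L$.*

*(b) If $22\le M\le T$ and all rewards are fair coin flips, then*
$$\mathbb E[\hat C]\ge c_0\min\{\sqrt{MT},M\sqrt K\}/\sqrt{\log T}.$$

*(c) If $22\le M\le T$ and $\mathbb E[R]\le B$ on $\mathcal P_1$, then on some problem in $\mathcal P_1$,*
$$\mathbb E[\hat C]\ge c_0\min\left\{\sqrt{MT},\ M^{1/4}\sqrt{KT}+(K^2MT^2/B)^{1/3}\right\}.$$

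**Proof of Theorem 1** For the lower bound take the largest of the three bounds in Theorem 3. For $M<22$, part (a) suffices.

By Theorem 2(b), the parameter $B'$ gives regret at most $\kappa B'$ on $\mathcal P_1$, for some $\kappa=\tilde O(1)$. Put $B_0=\kappa\sqrt{KT}$. If the minimum in Theorem 1 equals $\sqrt{MT}$, use $B'=\sqrt{KT}$. Otherwise $M^{1/4}\sqrt{KT}\le T$, and we use $B'=\min\{B/\kappa,M^{1/4}\sqrt{KT}\}$. In both cases Theorem 2(c) gives the claim. ■

### 2.1. Three ways in which regret can hide

This section gives intuition only. Let $h=T/M$, and suppose that in each window of $h$ steps one random arm deviates from its usual mean by $\pm\epsilon$. This can cause regret of order $\epsilon T$.

#### 2.1.1. Changes that are too small for one sample

A consecutive sample of $h$ rewards from one arm reveals the deviation if $\epsilon\gg h^{-1/2}$. The deviations that escape contribute about $\sqrt h$ per window, hence $\sqrt{MT}$ in total. No factor $K$ appears, provided that a sample stays with one arm. Cycling through the arms would leave only $h/K$ observations of each.

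#### 2.1.2. Changes that are too small for all samples together

Smaller deviations still make nearby rewards of the same arm positively correlated. From $n$ selections of apparently inferior arms one obtains information of order $n\epsilon^4h/K^2$ about this correlation. We always have $n\le T$. If these arms look worse by about $\epsilon$, then also $n\lesssim B/\epsilon$. The two constraints give the terms $M^{1/4}\sqrt{KT}$ and $(K^2MT^2/B)^{1/3}$.

#### 2.1.3. Changes that cancel

Now take about $M$ windows of length $K$, with $\epsilon\approx K^{-1/2}$. A sample meets the deviating arm in one window out of $K$. The environment can also afford one window out of $K$ in which *all* arms change at *every* step, and it can use these windows to create negative correlations. We show that they can cancel the evidence of all orders, for all sampling strategies at once. This hides regret $M\sqrt K$.

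## 3. The certifying algorithm AUDITSWITCH

Let
$$J=\lfloor\log_2T\rfloor+1,\qquad\lambda=\log(6T^4),\qquad\beta=J\sqrt\lambda,$$
and let $H$ be the largest power of two not exceeding $KT^2/B^2$. Note that $H\le T$.

The algorithm proceeds in *episodes*, each of which ends when a change is detected. An episode consists of *phases* with nominal lengths $N=1,2,4,\dots,H,H,\dots$ During a phase the estimates $\hat\mu(a)\in[0,1]$ are fixed. With $\hat a$ an arm of largest estimate, we set
$$\gamma=60\beta\sqrt{K/N},\qquad b=\hat\mu(\hat a)+\gamma,\qquad d(a)=b-\hat\mu(a).$$
Thus $b$ is an optimistic level, and $d(a)\ge\gamma$ is the estimated distance of arm $a$ from it. Let $q(a)=\gamma/(Kd(a))$ for $a\ne\hat a$, and give the remaining probability to $\hat a$. Then
$$q(a)d(a)\ge\gamma/K\ \text{ for all }a,\qquad\sum_aq(a)d(a)\le2\gamma.\tag{1}$$
Let $n(a)$ be the smallest of $1,2,4,\dots$ that is at least $36\beta^2/d(a)^2$. Since $d(a)\ge\gamma$, we have $n(a)\le N$.

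For each *scale* $j=0,\dots,J-1$, the steps from the start of the phase are cut into *blocks* of length $2^j$. Blocks are abandoned when their phase ends. Each block $I$ receives an independent arm $A_I\sim q$. At each step a random scale $j_t$ decides which block is served. A block $I$ of scale $j$ records the residuals
$$Z_{I,t}=J\,\mathbb 1\{j_t=j\}\,(r_t-\hat\mu(A_I)),\qquad t\in I.$$

There are two tests at time $t$. The first fires if some block $I\ni t$ with $|I|\le n(A_I)$ satisfies
$$\Big|\sum_{s\in I,\,s\le t}Z_{I,s}\Big|>2\beta\sqrt{|I|}.\tag{2}$$
The second fires if, summing over the current phase,
$$\sum_{s\le t}\left[\hat\mu(a_s)-d(a_s)-r_s\right]>\beta\sqrt N.\tag{3}$$

---

**Algorithm 1** AUDITSWITCH

**Input:** horizon $T$, parameter $B$. The algorithm stops after $T$ steps.

1. **New episode:** Set $N\leftarrow1$ and $\hat\mu(a)\leftarrow1/2$ for all $a$.
2. **New phase:** Compute $\gamma,b,d,q,n$. In each of the next $N$ steps $t$:
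   - Draw $A_I\sim q$ for every block $I$ that begins at $t$.
   - Draw $j_t$ uniformly from $\{0,\dots,J-1\}$.
   - Select $a_t=A_I$ for the block $I\ni t$ of scale $j_t$, and observe $r_t$.
   - If (2) or (3) holds, go to 1.
3. **Update:** Summing over the phase, set $\hat\mu(a)\leftarrow\min\big\{1,\frac{J}{Nq(a)}\sum_{t:\,j_t=0,\,a_t=a}r_t\big\}$ for all $a$. Set $N\leftarrow\min\{2N,H\}$ and go to 2.

---

We now define the certificate. Let $b_t$ be the level in use at time $t$, and put
$$D=\sum_{t=1}^T(b_t-r_t),\qquad S=\sum_{\text{phases}}\sqrt{KN}.$$
A block is *complete* if it ends before the last executed step of its phase. For a block $I$ of length $h\ge2$, let $\psi_I$ be the Haar function, equal to $h^{-1/2}$ on the first half of $I$ and to $-h^{-1/2}$ on the second half. For $z=(z_1,\dots,z_h)$ let
$$U_I(z)=\langle\psi_I,z\rangle^2-\frac1h\sum_{k=1}^{h/2}(z_{2k}-z_{2k-1})^2.\tag{4}$$
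All squares $z_i^2$ cancel in (4), so the unknown variances of the rewards cause no bias.

For $c,M\in\{1,\dots,T\}$ define
$$\eta_h=\frac cT+\frac c{Mh},\qquad\Psi=KT\sqrt{\frac M{Bc}},\qquad\hat G=\sum_{\substack{I\text{ complete}\\2\le|I|\le n(A_I)}}\frac{U_I(Z_I)}{q(A_I)\,(d(A_I)+\eta_{|I|})}.$$
The sum runs over all phases, and $q,d,n$ refer to the phase of $I$. With $\Gamma=102\beta^4$, the certificate $\hat C(M)$ is
$$D+\Gamma S+\min\left\{\Gamma\sqrt{MT},\ \min_{c}\Big[c+J\hat G+\Gamma\Psi+\Gamma\frac{KM^2}c\Big]\right\},\tag{5}$$
clipped to $[0,T]$.

## 4. Analysis of regret and certificate

### 4.1. Preliminaries

We use the inequalities of Azuma–Hoeffding and of Freedman (1975).

**Lemma 4** *Let $X_1,\dots,X_n$ be martingale differences.*

*(a) If each $X_i$ lies, given the past, in an interval of length $\alpha$, then $\mathbb P\{|\sum X_i|>\alpha\sqrt{\lambda n}\}\le2e^{-2\lambda}$.*

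*(b) If $|X_i|\le\alpha$ and the conditional variances sum to at most $v$, then $\mathbb P\{|\sum X_i|>\sqrt{2v\lambda}+\alpha\lambda\}\le2e^{-\lambda}$.*

Within a phase let $x_t(a)=\mu_t(a)-\hat\mu(a)$, where $\mu_t=\mu_T$ for $t>T$. These numbers are determined when the phase starts. Given the past and $A_I$, the residual $Z_{I,t}$ has mean $x_t(A_I)$.

A pair $(I,a)$ with $|I|\le n(a)$ is *loud* if
$$\Big|\sum_{s\in I,\,s\le t}x_s(a)\Big|>3\beta\sqrt{|I|}\quad\text{for some }t\in I,$$
and *quiet* otherwise. Pairs with $|I|>n(a)$ are neither. Pairs with $|I|=1$ are quiet.

Let $m_I$ be the number of $t$ with $t-1,t\in I$ and $\mu_t\ne\mu_{t-1}$. For a quiet pair with $|I|\ge2$,
$$|\langle\psi_I,x(a)\rangle|\le9\beta\,\mathbb 1\{m_I>0\},\qquad0\le\langle\psi_I,x(a)\rangle^2-U_I(x(a))\le\frac{m_I}{|I|}.\tag{6}$$
The first bound holds because $\sqrt{|I|}\langle\psi_I,x(a)\rangle$ is twice the sum over the first half of $I$, minus the sum over $I$.

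**Lemma 5** *With probability at least $1-1/(2T)$ the following statements hold.*

*(a) For every block $I$ and every executed step $t\in I$ of its phase,*
$$\Big|\sum_{s\in I,\,s\le t}[Z_{I,s}-x_s(A_I)]\Big|\le\beta\sqrt{|I|}.$$

*(b) For every interval $W\subseteq[1,T]$, $\left|\sum_{t\in W}[r_t-\mu_t(a_t)]\right|\le\sqrt{\lambda|W|}$.*

*(c) In every update after a phase with constant means, the new estimate of each arm $a$ has error at most $d(a)/20$.*

*(d) In every phase, the sum of $q(a)$ over the loud pairs $(I,a)$ with complete $I$ is at most $\lambda$.*

**Proof** All martingales below that belong to a phase are stopped when it ends. By Lemma 4(a) and a union bound over scales, starting times and end times, each of (a) and (b) fails with probability at most $2T^3e^{-2\lambda}\le e^{-\lambda}$.

For (c) apply Lemma 4(b) with $\alpha=J/q(a)$ and $v=NJ/q(a)$. Put $y=J\lambda/(Nq(a))$. By (1), $y\le\gamma d(a)/3600$. Hence the error is at most
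$$\min\{1,\sqrt{2y}+y\}\le3\sqrt y\le d(a)/20.$$
The total failure probability is at most $2KTe^{-\lambda}$.

For (d) condition on the start of a phase, and draw all its arms $A_I$ in advance. Order the blocks by their right ends. Take the shortest initial part of this list whose loud pairs have total $q$-weight above $\lambda$; if there is none, we are done. With probability at least $1-e^{-\lambda}$, some block in this part has $(I,A_I)$ loud. Under (a) this block is not complete, since otherwise (2) would have fired before the last step of the phase. The complete blocks form an initial part of the list, so their weight is at most $\lambda$.

Altogether the failure probability is at most $(2+2KT+T)e^{-\lambda}\le1/(2T)$. ■

The statistic $\hat G$ estimates
$$G=\sum_{\substack{(I,a)\text{ quiet}\\I\text{ complete},\ |I|\ge2}}\frac{U_I(x(a))}{d(a)+\eta_{|I|}}.$$

**Lemma 6** *Outside an event of probability $1/(2T)$, statement (a) of Lemma 5 implies $|\hat G-G|\le100\beta^3(\Psi+S)$ for all $c,M\in\{1,\dots,T\}$.*

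The proof is in Appendix A. The following assumption therefore holds with probability at least $1-1/T$.

**Assumption 7** *The conclusions of Lemmas 5 and 6 hold.*

### 4.2. Counting episodes and phases

The nominal length of a phase is at most one plus the total length of the earlier phases of its episode. So it is at most the length of the episode. Since only the last phase of an episode can be cut short, we always have
$$T\le\sum_{\text{phases}}N\le2T,\qquad\sqrt{KT}\le S\le2T\sqrt K.\tag{7}$$

**Lemma 8** *Under Assumption 7 there are at most $L$ episodes, and $S\le4\sqrt{KLT}+3B$.*

**Proof** Suppose that the means have been equal to $\mu$ since the start of the episode. Let $\Delta(a)=\max_{a'}\mu(a')-\mu(a)$. We show by induction over the phases that
$$|\hat\mu(a)-\mu(a)|\le(\gamma+\Delta(a))/12\quad\text{for all }a.\tag{8}$$
In the first phase this holds since $\gamma\ge60$. From (8) we get $|\max_a\hat\mu(a)-\max_a\mu(a)|\le\gamma/12$, and hence
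$$\tfrac56(\gamma+\Delta(a))\le d(a)\le\tfrac76(\gamma+\Delta(a)).$$
The next phase has $\gamma'\ge\gamma/\sqrt2$. By Lemma 5(c) its error is at most $\frac{7\sqrt2}{120}(\gamma'+\Delta(a))$, which proves (8).

It follows that $|x_t(a)|\le d(a)/10$. If $2\le|I|\le n(a)$, then $|I|\le72\beta^2/d(a)^2$, so the partial sums of $x(a)$ in $I$ so far are at most $\beta\sqrt{|I|}$ in absolute value. This also holds for $|I|=1$. By Lemma 5(a), test (2) does not fire. By Lemma 5(b), neither does (3). Thus every episode that ends with a restart contains a change, and there are at most $L$ episodes.

In an episode of length $\tau$, the phases with $N<H$ have distinct dyadic lengths $N\le\tau$. They contribute at most $4\sqrt{K\tau}$ to $S$, and at most $4\sqrt{KLT}$ over all episodes. By (7), the phases with $N=H$ contribute at most $2T\sqrt{K/H}\le3B$. ■

### 4.3. Separating observed and hidden regret

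We decompose the regret as
$$R=D+\sum_t\left[r_t-\mu_t(a_t)\right]+V,\qquad V=\sum_t\left[\max_a\mu_t(a)-b_t\right].\tag{9}$$
The term $D$ is observed. Under Assumption 7 the second term is at most $\sqrt{\lambda T}\le\beta S$. The hidden term $V$ measures how far the best arm rose above the level.

**Lemma 9** $\mathbb E[\max\{D,0\}]\le242\beta\,\mathbb E[S]$.

**Proof** We have $b-r_t=2d(a_t)+[\hat\mu(a_t)-d(a_t)-r_t]$. By test (3), the brackets of a phase sum to at most $\beta\sqrt N+1\le2\beta\sqrt{KN}$.

Draw the arms and scales for all $N$ steps of the phase in advance. Each of the $N$ resulting selections has law $q$, and stopping early only removes nonnegative terms $d(a_t)$. By (1), the conditional expectation of $\sum2d(a_t)$ over the phase is at most $4\gamma N=240\beta\sqrt{KN}$. ■

### 4.4. Bounding the hidden regret

We first isolate the part of $x(a)$ that the tests may miss. For $j\ge1$ let $I\ni t$ be the block of scale $j$. Put
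$$w_{j,t}(a)=\langle\psi_I,x(a)\rangle\psi_I(t)$$
if $I$ is complete and $(I,a)$ is quiet, and $w_{j,t}(a)=0$ otherwise.

**Lemma 10** *Under Assumption 7,*
$$V\le\beta^3S+\sum_t\max_a\sum_{j=1}^{J-1}\Big(w_{j,t}(a)-\frac{d(a)}{4J}\Big)_+.$$

**Proof** Fix a phase and an arm $a$, and call a block $I$ loud or quiet if $(I,a)$ is. Let $\ell(a)$ be the number of complete loud blocks.

The maximal complete blocks of length at most $n(a)$ will be called roots. They partition the phase without its last step, and at most $J$ of them are shorter than $n(a)$. A root is *regular* if it is quiet and has length $n(a)$. Expanding $x(a)$ in the Haar basis of each root gives
$$x_t(a)=u_t+v_t+\sum_jw_{j,t}(a).$$
Here $u$ consists of the averages over the regular roots. The part $v$ consists of the averages over the other roots and the Haar terms of the complete loud blocks. By the choice of $n(a)$,
$$|u_t|\le3\beta/\sqrt{n(a)}\le d(a)/2.$$

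Let $e(I)=(\sum_{t\in I}x_t(a))^2/|I|$. If $I'$ and $I''$ are the halves of $I$, then $\langle\psi_I,x(a)\rangle^2=e(I')+e(I'')-e(I)$. By orthogonality,
$$\sum_tv_t^2=\sum_{\text{irregular roots }Q}e(Q)+\sum_{I\text{ complete, loud}}\left[e(I')+e(I'')-e(I)\right].$$
No block occurs twice with a plus sign, and every complete loud block occurs with a minus sign. So the sum is at most the sum of $e(I)$ over at most $J+2\ell(a)$ quiet blocks. Each of these has $e(I)\le9\beta^2$, and therefore
$$\sum_tv_t^2\le9\beta^2(J+2\ell(a)).$$

Using $v-d/4\le v^2/d$, we get
$$\mu_t(a)-b=x_t(a)-d(a)\le\frac{v_t^2}{d(a)}+\sum_j\Big(w_{j,t}(a)-\frac{d(a)}{4J}\Big)_+.$$
We sum the first term on the right over the phase and over all arms. By (1), $1/d(a)\le Kq(a)/\gamma$, and by Lemma 5(d), $\sum_aq(a)\ell(a)\le\lambda$. So this sum is at most
$$9\beta^2(J+2\lambda)K/\gamma\le\tfrac12\beta^3\sqrt{KN}.$$
The last step of the phase contributes at most $1$ to $V$. Summing over the phases proves the lemma. ■

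**Lemma 11** *Under Assumption 7, for all $c$ and all $M\ge L$,*
$$V\le\beta^3S+\min\left\{9\beta^2\sqrt{MT},\ \frac c2+JG+\frac{J^2KM^2}c\right\}.$$

**Proof** Over all phases, the complete blocks of length $h=2^j$ satisfy $\sum_Im_I\le M$. Those with $m_I>0$ thus cover at most $\min\{T,Mh\}$ steps. By (6), $w_{j,t}(a)$ vanishes for all arms outside these steps, and $|w_{j,t}(a)|\le9\beta/\sqrt h$. So each scale contributes at most
$$9\beta\min\{T,Mh\}/\sqrt h\le9\beta\sqrt{MT}$$
in Lemma 10. This gives the first bound.

For the second bound we use, on the same steps,
$$\Big(w_{j,t}(a)-\frac{d(a)}{4J}\Big)_+\le\frac{\eta_h}{4J}+\frac{Jw_{j,t}(a)^2}{d(a)+\eta_h}.$$
The first term does not depend on the arm. Since $\eta_h\min\{T,Mh\}\le2c$, it contributes at most $c/2$ over all scales. In the second term we replace the maximum over arms by a sum. By (6) and $h\eta_h\ge c/M$, its contribution is at most
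$$J\sum_{\substack{(I,a)\text{ quiet}\\I\text{ complete},\ |I|\ge2}}\frac{\langle\psi_I,x(a)\rangle^2}{d(a)+\eta_{|I|}}\le JG+JK\sum_{I\text{ complete}}\frac{m_IM}c\le JG+\frac{J^2KM^2}c.\qquad■$$

### 4.5. Proof of Theorem 2

Inserting Lemmas 11 and 6 into (9) shows that, under Assumption 7, $R$ is at most (5) for all $M\ge L$. As $R\in[0,T]$, this proves (a).

By Lemma 8 and (7), $\mathbb E[S]=O(B+\sqrt{KLT})$. By Lemma 9, the expected positive part of $D+\Gamma S$ is $\tilde O(B+\sqrt{KLT})$. A failure of Assumption 7 adds at most $1$ to $\mathbb E[R]$ and to $\mathbb E[\hat C(M)]$. The first option in (5) now gives
$$\mathbb E[\hat C(M)]=\tilde O(B+\sqrt{KLT}+\sqrt{MT}).$$
Taking $M=L$ and using (a) proves (b).

For the second option, note that at most $L$ complete blocks per scale have $m_I>0$. By (6) and $\eta_h\ge c/T$, we have $G\le81\beta^2JKLT/c$. By Lemma 6, the square bracket in (5) is then at most
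$$\tilde O\Big(S+c+\frac{KLT}c+\frac{KM^2}c+KT\sqrt{\frac M{Bc}}\Big).$$
For $c=\lceil\sqrt{KLT}+M\sqrt K+(K^2MT^2/B)^{1/3}\rceil$ this is $\tilde O(S+c)$. If this $c$ exceeds $T$, then $\hat C(M)\le c$ by clipping. This proves (c). ■

## 5. Lower bounds

### 5.1. Preliminaries

All rewards in this section are Bernoulli. We write $y_t=2r_t-1$ and call $\theta_t(a)=2\mu_t(a)-1$ the *bias* of arm $a$. The Kullback–Leibler divergence between biases $\theta,\theta'\in[-1/2,1/2]$ is at most $2(\theta-\theta')^2$. We draw problems at random before the game, and write $\mathbb P_1$ for the resulting law. The learner's observations are taken to include its internal randomness.

**Lemma 12** *Let a random problem lie in $\mathcal P_M$ with probability at least $0.95$. Suppose that a random variable $R'$ and a number $\rho>0$ satisfy $0\le R'\le\min\{R,\rho\}$ and $\mathbb E_1[R']\ge\rho/4$. Then every $M$-certificate has $\mathbb E_1[\hat C]\ge\rho/200$. If the observations under a problem $\mathbb P_0$ are within total variation distance $0.05$ of those under $\mathbb P_1$, then $\mathbb E_0[\hat C]\ge\rho/400$.*

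**Proof** We have $\mathbb P_1\{R'\ge\rho/20\}\ge1/4-1/20=0.2$ and $\mathbb P_1\{R>\hat C\}\le0.1$. So the event $\{\hat C\ge\rho/20\}$ has probability at least $0.1$ under $\mathbb P_1$, and at least $0.05$ under $\mathbb P_0$. ■

A *standard window* consists of $h$ steps in which one uniformly chosen arm has bias $\epsilon$ and all other arms have bias $0$. The regret in such a window lies in $[0,\epsilon h/2]$. The next lemma is the argument of Auer et al. (2002).

**Lemma 13** *If $\epsilon\le\min\{\frac12,\frac18\sqrt{K/h}\}$, then the expected regret in a standard window, given any past, is at least $\frac38\cdot\frac{\epsilon h}2$.*

**Proof** Let $n_a$ be the expected number of selections of $a$ if all biases in the window were $0$. By Pinsker's inequality, the expected number of selections of the chosen arm is at most
$$\frac1K\sum_a\left(n_a+h\epsilon\sqrt{n_a}\right)\le\frac hK+h\epsilon\sqrt{\frac hK}\le\frac{5h}8.\qquad■$$

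**Proof of Theorem 3(a)** Use $L$ independent standard windows with $h=\lfloor T/L\rfloor\ge K$ and $\epsilon=\frac18\sqrt{K/h}$, and keep the last means until time $T$. Let $R'$ be the regret within the windows, and apply Lemma 12 with $\rho=L\epsilon h/2=\Omega(\sqrt{KLT})$. ■

### 5.2. Cancelling the evidence

The next lemma shows that a small admixture of other windows makes standard windows invisible.

**Lemma 14** *Let $\epsilon=1/(32\sqrt{h\lambda})$. There is a distribution on tables $\theta\in[-1,1]^{h\times K}$, called a masking window, with the following property. Let a window be standard with probability $K/(K+1)$ and masking otherwise. Then for every learner, the observations are within total variation distance $e^{-\lambda/2}$ of those produced by fair coins.*

**Proof** Fix the internal randomness of the learner, so that $a_t$ is a function of $y_1,\dots,y_{t-1}$. Under a table $\theta$, the density of $(y_1,\dots,y_h)$ with respect to fair coins is
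$$F_\theta=\prod_{t=1}^h\left(1+\theta_t(a_t)y_t\right).$$
Let $Y_k$ be the sum of $\prod_{t\in W}y_t$ over all sets $W$ of $k$ steps on which $a_t$ is constant, and let $Y=\sum_{k\ge1}\epsilon^kY_k$. Expanding the product shows that a standard window has density $1+Y/K$. So we want the masking window to have density $1-Y$.

*A signed solution.* Draw $k\ge1$ with probability $2^{-k}$. Let $\omega(1),\dots,\omega(K)$ be independent uniform $k$-th roots of unity. Let $z_1,\dots,z_h$ be independent and uniform on the complex unit circle, and set
$$\theta_t(a)=\operatorname{Re}\big(\omega(a)\bar z_t\big).$$
Let $e_k(z)$ be the $k$-th elementary symmetric polynomial, and put $g_k(z)=(4\epsilon)^ke_k(z)$. Averaging over $z_t$ gives
$$\mathbb E[1+\theta_t(a)y]=1,\qquad\mathbb E[z_t(1+\theta_t(a)y)]=\omega(a)y/2.$$
Hence, for every fixed sequence of arms and observations,
$$\mathbb E_z[g_k(z)F_\theta]=(2\epsilon)^k\sum_{|W|=k}\ \prod_{t\in W}\omega(a_t)y_t.$$
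The mean of $\prod_{t\in W}\omega(a_t)$ is $1$ if every arm occurs in $W$ a multiple of $k$ times, and $0$ otherwise. As $|W|=k$, the first case means that $a_t$ is constant on $W$. Averaging also over $\omega$ and $k$, we obtain
$$\mathbb E\left[(1-\operatorname{Re}g_k(z))F_\theta\right]=1-\sum_k2^{-k}(2\epsilon)^kY_k=1-Y.\tag{10}$$

*Making the weight nonnegative.* Let $\mathcal Z=\{z:|\sum_tz_t|\le2\sqrt{h\lambda}\}$. Hoeffding's inequality for the real and imaginary parts gives $\mathbb P\{z\notin\mathcal Z\}\le4e^{-\lambda}$. For $z\in\mathcal Z$ and complex $\zeta$ with $|\zeta|=8\epsilon$,
$$\Big|\sum_{k\ge0}\zeta^ke_k(z)\Big|=\prod_t|1+\zeta z_t|\le\exp\Big(|\zeta|\Big|\sum_tz_t\Big|+\frac{|\zeta|^2h}2\Big)\le e^{1/2+1/32}<2.$$
Cauchy's estimate gives $(8\epsilon)^k|e_k(z)|\le2$. So $|g_k|\le1$ on $\mathcal Z$ for all $k\ge1$.

We define the masking window by drawing $k$ and $\omega$ as above, and drawing $z$ with density $1-\mathbb 1_{\mathcal Z}\operatorname{Re}g_k$. This function is nonnegative. It integrates to one, because $\mathcal Z$ is invariant under a common rotation of the $z_t$ and $g_k$ is homogeneous of degree $k\ge1$.

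Under uniform $z$ we have $\mathbb E|g_k|^2=(4\epsilon)^{2k}\binom hk\le1$. By the Cauchy–Schwarz inequality, the indicator changes the weight in (10) by at most $2e^{-\lambda/2}$ in $L_1$. Each $F_\theta$ is a probability density, so the density of the observations in a masking window is within $2e^{-\lambda/2}$ of $1-Y$ in $L_1$. The lemma follows from
$$\frac K{K+1}\Big(1+\frac YK\Big)+\frac1{K+1}(1-Y)=1.\qquad■$$

**Proof of Theorem 3(b)** Let $m=\lfloor M/22\rfloor$ and $h=\min\{K,\lfloor T/M\rfloor\}$. Use $m$ independent windows from the mixture in Lemma 14, followed by fair coins.

If $m'$ windows are masking, there are at most $1+m+hm'$ changes. Since $\mathbb E[hm']\le m$, Markov's inequality shows that the problem is in $\mathcal P_M$ with probability at least $0.95$. Applying Lemma 14 to each window given the past, the total variation distance from fair coins is at most $me^{-\lambda/2}\le1/T<0.05$.

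Let $R'$ be the regret in the standard windows, and let $\rho=m\epsilon h/2$. By Lemma 13, $\mathbb E_1[R']\ge\frac23\cdot\frac38\rho=\rho/4$. Since $\rho=m\sqrt{h/\lambda}/64$, Lemma 12 gives the claim. ■

Theorem 3(c) is proved in Appendix B.

## 6. Conclusion

We have determined, up to logarithmic factors, how small a regret can be certified in the switching bandit problem, and how much regret this requires. Not knowing the number of changes costs at most logarithmic factors in the regret, but it can cost polynomial factors in the certificate.

We have not optimized the logarithms, and our regret bound has more of them than that of ADSWITCH. Also, the masking windows use rapidly changing means that imitate Bernoulli noise. We leave open whether the term $M\sqrt K$ persists under other noise models, such as Gaussian noise of known variance.

## Appendix A. Proof of Lemma 6

Whether a block is completed depends on its own rewards. We therefore first extend the sum $\hat G$ to all blocks that were started.

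Fix $c$, $M$ and a length $h=2^j\ge2$. Let $I$ be a started block of length $h$, and let $\sigma$ be the last executed step of its phase. For $t\in I$ put $\tilde Z_t=Z_{I,t}$ if $t\le\sigma$, and $\tilde Z_t=x_t(A_I)$ otherwise. Define
$$X_I=\frac{\mathbb 1\{(I,A_I)\text{ quiet}\}\,U_I(\tilde Z)}{q(A_I)(d(A_I)+\eta_h)},\qquad\bar X_I=\sum_{a:\,(I,a)\text{ quiet}}\frac{U_I(x(a))}{d(a)+\eta_h}.$$

*Mean.* The event $\{t\le\sigma\}$ is known before step $t$. So $\tilde Z_t$ has mean $x_t(A_I)$, given $A_I$ and the history before $t$. Given $A_I$ and the history before $I$, the product $\tilde Z_s\tilde Z_t$ with $s<t$ therefore has mean $x_s(A_I)x_t(A_I)$. As $U_I$ contains no squares, $X_I$ has mean $\bar X_I$ given the history before $I$. Moreover, $X_I$ is determined before the next block of length $h$ starts. Hence the $X_I-\bar X_I$ are martingale differences.

*Range.* Let $(I,A_I)$ be quiet. Partial sums of $\tilde Z$ that end before $\sigma$ are at most $2\beta\sqrt h$ in absolute value, because (2) has not fired. Step $\sigma$ adds at most $J\le\beta$. The later steps add a difference of two partial sums of $x(A_I)$, which is at most $6\beta\sqrt h$. So all partial sums are bounded by $9\beta\sqrt h$, and $|\langle\psi_I,\tilde Z\rangle|\le27\beta$.

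The entries of $\tilde Z$ lie in an interval of length $J$, so the term subtracted in (4) is at most $J^2$. Hence $|U_I(\tilde Z)|\le729\beta^2$, and by (1),
$$|X_I|\le729\beta^2K/\gamma\le13\beta\sqrt{KN},\qquad|X_I-\bar X_I|\le26\beta\sqrt{KN}.\tag{11}$$

*Variance.* By (1) and $(d+\eta)^2\ge4d\eta$, the conditional second moment of $X_I$ is at most
$$(729\beta^2)^2\sum_a\frac1{q(a)(d(a)+\eta_h)^2}\le(729\beta^2)^2\frac{K^2}{4\gamma\eta_h}.$$
We have $\gamma\ge60B/T$ and $\eta_h\ge c/(Mh)$. Blocks with $h>N$ contribute nothing, since $n(a)\le N$. By (7) there are at most $2T/h$ other blocks. So the conditional variances sum to at most $(729\beta^2)^2\Psi^2/120$.

By Lemma 4(b), with probability at least $1-2e^{-\lambda}$,
$$\Big|\sum_{I\text{ started},\ |I|=h}(X_I-\bar X_I)\Big|\le95\beta^2\sqrt\lambda\,\Psi+26\beta\lambda\sqrt{KT}.$$
The union bound over $c$, $M$ and $j$ costs at most $2T^3e^{-\lambda}\le1/(2T)$.

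Each phase has one incomplete started block per scale. By (11), removing these changes the sum for one scale by at most $26\beta S$. As shown in the proof of Lemma 5, statement (a) implies that no complete block has $(I,A_I)$ loud. So the sums of $X_I$ and of $\bar X_I$ over all complete blocks are $\hat G$ and $G$. Summing over the scales and using $\sqrt{KT}\le S$ gives
$$|\hat G-G|\le95\beta^3\Psi+52\beta^3S.\qquad■$$

## Appendix B. Proof of Theorem 3(c)

Put
$$C=\min\left\{\sqrt{MT},\ \max\{M^{1/4}\sqrt{KT},(K^2MT^2/B)^{1/3}\}\right\},\qquad\epsilon=\frac C{20T},\qquad h=\Big\lfloor\frac TM\Big\rfloor.$$
Then $\epsilon\sqrt h\le1/20$. In the stationary problem $\mathbb P_0$, arm $1$ has bias $\epsilon/2$ and all other arms have bias $0$.

The random problem $\mathbb P_1$ differs from $\mathbb P_0$ in the first $M-1$ windows of length $h$. Independently in each of them, a uniformly chosen arm $a^*\ne1$ has bias $\xi\epsilon$, where $\xi$ is a uniform sign. This problem always lies in $\mathcal P_M$.

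### B.1. The regret under $\mathbb P_1$

Call a step in a window an error if either $\xi=1$ and $a_t\ne a^*$, or $\xi=-1$ and $a_t=a^*$. Each error causes regret at least $\epsilon/4$.

Condition on $a^*$ and the history before the window. By Pinsker's inequality, the observations in the window under the two signs are within total variation distance $2\epsilon\sqrt h\le1/2$. So each step is an error with probability at least $1/4$. Let $R'$ be $\epsilon/4$ times the number of errors. It satisfies the conditions of Lemma 12 with $\rho=\epsilon(M-1)h/4=\Omega(C)$.

### B.2. The distance between $\mathbb P_0$ and $\mathbb P_1$

Fix a window, and condition on the earlier history and the internal randomness. For $a\ne1$ let $\Lambda_a^\pm=\prod(1\pm\epsilon y_t)$, where the product runs over the selections of $a$ so far in the window. Put
$$u_a=\frac{\Lambda_a^++\Lambda_a^-}2,\qquad v_a=\frac{\Lambda_a^+-\Lambda_a^-}2.$$
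The likelihood ratio of the window is the final value of $F=\frac1{K-1}\sum_{a\ne1}u_a$.

A selection of $a$ adds $\epsilon y_tv_a$ to $u_a$ and $\epsilon y_tu_a$ to $v_a$. Under $\mathbb P_0$ this $y_t$ is a fair sign, so both are martingales. Further,
$$1-\epsilon^2h\le u_a^2-v_a^2=\Lambda_a^+\Lambda_a^-\le1.$$
In particular $F\ge1/2$.

Let $f_t=\mathbb E_0[\sum_av_a^2]$ after $t$ steps of the window, and let $n$ be the expected number of selections of arms other than $1$ in the window. From $u_a^2\le1+v_a^2$ we get
$$f_t\le(1+\epsilon^2)f_{t-1}+\epsilon^2\,\mathbb P_0\{a_t\ne1\}.$$
As $f_0=0$, this gives $f_t\le2\epsilon^2n$. By orthogonality of martingale increments,
$$\mathbb E_0[(F-1)^2]\le\frac{\epsilon^2}{(K-1)^2}\sum_{t=1}^hf_{t-1}\le\frac{8\epsilon^4hn}{K^2}.$$
For $F\ge1/2$ we have $-\log F\le1-F+(1-F)^2$. So the same bound holds for the conditional divergence $\mathbb E_0[-\log F]$ of the window.

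Under $\mathbb P_0$, each selection of an arm other than $1$ costs $\epsilon/4$. Their expected total number is thus at most $\min\{T,4B/\epsilon\}$. By the chain rule and the choice of $C$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\min\left\{\frac{8\epsilon^4T^2}{K^2M},\ \frac{32\epsilon^3TB}{K^2M}\right\}\le\frac{32}{20^3}.$$
By Pinsker's inequality the total variation distance is below $0.05$. Lemma 12 now gives $\mathbb E_0[\hat C]=\Omega(C)$. ■
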